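# Optimal Rates for Strategic Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract**

When a policymaker and an agent learn from one dataset, the policymaker must use it sparingly, or the agent's response becomes hard to predict. Camara (2021) formalized this restraint as sample privacy. He showed that if the first-best payoff converges at rate $n^{-\gamma}$, a sample-private estimator converges at nearly the rate $n^{-\gamma/(1+2\gamma)}$. I remove this polynomial slowdown and determine the cost that remains.

For $\gamma\le 1/2$ and Rademacher complexities of order $n^{-1/2}$, the minimax rate is exactly $n^{-\gamma}(\log n)^{\gamma/2}$. In the leading case, this replaces $n^{-1/4}$ by $n^{-1/2}(\log n)^{1/4}$. The result follows from matching bounds in the sample size and both privacy parameters. A second estimator attains $n^{-\gamma}$ up to logarithms under Camara's original assumptions, without knowing $\gamma$. For $\gamma<1/2$, its logarithmic factor is the best possible for an adaptive estimator.

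**Contents.** 1 Introduction · 2 Model · 3 Behavioral Assumptions · 4 Strategic Regularization · 5 Illustrative Examples · 6 Related Literature · 7 Conclusion · References · A Omitted Proofs

## 1 Introduction

The evidence behind a policy is often the same evidence that people consult when responding to it. A regulator approves a drug after a clinical trial, and doctors read the same trial before prescribing. A policy fitted closely to the data will tend to be adopted on exactly those occasions when the data mislead the agent.

Camara (2021) builds a model of this problem and controls it through *sample privacy*, a limit on how much the policy depends on sampling noise. His benchmark is a policymaker who knows the state distribution and faces an agent who is still learning. Suppose that this first-best policymaker approaches the common knowledge payoff at rate $n^{-\gamma}$. Camara's Theorem 2 and Corollary 1 give an estimator that attains any exponent below $\gamma/(1+2\gamma)$. He attributes the difference to the cost of sample privacy, and leaves open whether the rate can be improved.

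This paper settles that question. The cost of privacy is logarithmic, and its exact order is as follows.

| Setting | Optimal rate |
|---|---|
| $\gamma$ known, privacy parameters $(\epsilon,\delta)$ chosen freely | $n^{-\gamma}(\log n)^{\gamma/2}$ |
| $\gamma$ known, $\epsilon$ held fixed | $n^{-\gamma}(\log n)^{\gamma}$ |
| $\gamma$ known, $\delta=0$ | $n^{-\gamma/(1+2\gamma)}$ |
| $\gamma<1/2$ unknown | $n^{-\gamma}(\log n)^{3\gamma}(\log\log n)^{-2\gamma}$ |

The third row shows that Camara's exponent is optimal if the privacy guarantee may never fail. His model does allow a small chance of failure, and that is enough to recover the first-best exponent.

**Model.** I keep Camara's model. A policymaker commits to one of finitely many policies, and an agent responds. Both observe $n$ independent draws of the state.

**Behavioral Assumptions.** I also keep his bound on the agent's regret, his definition of privacy, and his measure of performance. The first three rows of the table require Rademacher complexities of order $n^{-1/2}$. The last row holds under his weaker assumption, which allows an extra logarithm.

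**Strategic Regularization.** Camara's estimator imposes the agent's regret bound as a constraint, with a buffer $b$. The buffer costs about $b^{2\gamma}$. The shadow price of the constraint can be as large as $1/b$, so he adds noise of order $1/(b\sqrt n)$. Balancing these two terms gives his exponent.

For a good policy, however, the shadow price is only of order $b^{2\gamma-1}$. I therefore replace the constraint by a penalty and cap its price at this level. The cap makes the score of every policy stable, and it does little harm to the score of a good policy. The buffer can then shrink almost to $n^{-1/2}$. Selecting the policy with staircase weights gives the exact logarithm.

**Illustrative Examples.** The minimax lower bounds all come from one vaccination game with two policies and two responses. A second example shows that, for $\gamma<1/2$, the power of the logarithm cannot be reduced even if the distribution is held fixed as $n$ grows.

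**Related Literature.** The estimators use two existing tools from differential privacy, due to Geng and Viswanath (2012) and Raskhodnikova and Smith (2015). Section 6 discusses these and other antecedents.

**Organization.** Sections 2 and 3 set out the model. Section 4 states the main results and proves the upper bounds. Section 5 gives the lower bounds. Sections 6 and 7 discuss the literature and conclude. Appendix A contains the remaining proofs.

## 2 Model

The policymaker chooses a policy $p\in\mathcal P$. The agent observes it and chooses a response $r\in\mathcal R$. Their payoffs are $u^P(p,r,s)$ and $u^A(p,r,s)$, where the state $s\in\mathcal S$ has an unknown distribution $\pi$.

**Assumption 1.** *There are $N<\infty$ policies, and both utilities take values in $[0,1]$. The agent has a best response to every policy under every distribution. The suprema over responses that appear below are measurable.*

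The range $[0,1]$ is a normalization of bounded utilities. Write

$$v(p,r)=\mathrm E_\pi[u^P(p,r,s)],\qquad a(p,r)=\mathrm E_\pi[u^A(p,r,s)],\qquad \mathrm{reg}(p,r)=\max_{r'}a(p,r')-a(p,r).$$

If the agent may use any mixed response $\mu$ with regret at most $b\ge0$, then policy $p$ guarantees

$$W(p,b)=\inf\big\{\mathrm E_{r\sim\mu}[v(p,r)]\ :\ \mathrm E_{r\sim\mu}[\mathrm{reg}(p,r)]\le b\big\}.$$

The common knowledge payoff and the shortfall from it are

$$\mathrm{CK}=\max_pW(p,0),\qquad g_p(b)=\mathrm{CK}-W(p,b)\in[0,1].$$

Both players see a sample $S=(S_1,\dots,S_n)\sim\pi^n$. The symbols $\hat v$, $\hat a$ and $\widehat{\mathrm{reg}}$ refer to its empirical distribution. A strategy $\varphi$ for the policymaker chooses $p$ with probability $\varphi(p\mid S)$, and $P$ denotes the realized policy. Logarithms are natural.

## 3 Behavioral Assumptions

The agent's regret bound depends on the difficulty of her learning problem and on the privacy of the policymaker's strategy. The definitions and assumptions in this section are Camara's, except for Assumption 3⁺.

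### 3.1 Rademacher Complexity

Let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. The two players' Rademacher complexities are

$$\rho_n(p)=\mathrm E\Big[\sup_r\frac1n\sum_{i=1}^n\sigma_iu^A(p,r,S_i)\Big],\qquad \rho^P_n=\mathrm E\Big[\sup_{p,r}\frac1n\sum_{i=1}^n\sigma_iu^P(p,r,S_i)\Big].$$

Let $\hat\rho(p)\ge0$ be the first expectation taken over the signs alone. It is a function of the sample.

**Assumption 2.** *There is $C\in(0,1]$ such that, for every distribution and policy $p$, some responses $r,r'$ satisfy $\mathrm E[(u^A(p,r,s)-u^A(p,r',s))^2]\ge C^2$.*

This is Camara's Assumption 5. Assumptions 1 and 2 are maintained throughout. The first inequality below is essentially his Lemma 8.

**Lemma 1.** *For $m\le n$, we have $4\rho_m(p)\ge C/\sqrt m$ and $\rho_m(p)\ge\rho_n(p)$.*

To obtain rates, I use one of two further conditions. The first is implied by Camara's Assumption 3.

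**Assumption 3.** *For some $K$, all distributions, all $p$ and all $n\ge2$, both $\rho_n(p)$ and $\rho_n^P$ are at most $Kn^{-1/2}\log n$.*

**Assumption 3⁺.** *For some $K$, all distributions, all $p$ and all $n\ge1$, both are at most $Kn^{-1/2}$.*

The second condition holds whenever $\mathcal R$ is finite. By standard chaining bounds, it also holds when the utility classes have finite pseudo-dimension.

### 3.2 Sample Privacy

**Definition 1.** *A strategy is $(\epsilon,\delta)$-private if, for every $\pi$, there is an event $U\subseteq\mathcal S^n$ with $\Pr[U]\ge1-\delta$ such that*

$$\varphi(p\mid S)\le e^\epsilon\Pr[P=p,\ U]\qquad\text{for all }p\text{ and all }S\in U.$$

Against such a strategy, the agent's expected regret conditional on $P=p$ is assumed to be at most

$$B(p)=4e^\epsilon\rho_n(p)+\delta\Delta^A(p),\qquad\text{where }\ \Delta^A(p)=\sup_{r,s}u^A(p,r,s)-\inf_{r,s}u^A(p,r,s). \tag{1}$$

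The motivation is that she could meet this bound by maximizing empirical utility. Theorem 1 verifies this directly for my estimators.

The policymaker's loss, and the first-best loss with $m$ observations, are

$$\mathrm{Loss}_n=\mathrm E[g_P(B(P))],\qquad \mathrm{Gap}_m=\min_pg_p(4\rho_m(p)).$$

In Camara's notation these are $\mathrm{CK}-\mathrm E[\mathrm{WC}_n(P,\epsilon,\delta,\pi)]$ and $\mathrm{CK}-\mathrm{SR}_m$. Every strategy has $\mathrm{Loss}_n\ge\mathrm{Gap}_n$. His Assumption 4 says that, for some $L$, the true distribution belongs to

$$\Pi(\gamma,L)=\{\pi:\ \mathrm{Gap}_m\le Lm^{-\gamma}\text{ for all }m\ge1\}.$$

## 4 Strategic Regularization

The construction starts by putting a price $\lambda\ge0$ on the agent's regret. Let

$$\Phi(p,\lambda)=\inf_r\{v(p,r)+\lambda\,\mathrm{reg}(p,r)\}.$$

**Lemma 2.** *For every $p$, $b>0$, $b'\ge0$ and $\lambda\ge0$:*

1. $g_p(b')\le\max\{1,b'/b\}\,g_p(b)$;
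2. $W(p,b)\ge\Phi(p,\lambda)-\lambda b$;
3. $\Phi(p,\,g_p(b)/b)\ge W(p,b)$.

Part 2 says that every price gives a valid payoff guarantee. Part 3 says that a low price suffices for a policy with a small shortfall.

### 4.1 Estimation

Fix $\epsilon>0$, $\delta\in(0,1]$ and a buffer $t>0$. Score each pair of a policy and a price by

$$G(p,\lambda)=\inf_r\{\hat v(p,r)+\lambda\,\widehat{\mathrm{reg}}(p,r)\}-\lambda\,(8\hat\rho(p)+2t).$$

I use two measures of how far a policy falls behind the best score. The *tuned deficit* takes a price cap $\ell\ge0$:

$$Q(p)=\frac{\max_{p'}F(p')-F(p)}{2+2\ell},\qquad\text{where }\ F(p)=\max_{0\le\lambda\le\ell}G(p,\lambda). \tag{2}$$

The *adaptive deficit* has no cap. It uses the normalization of Raskhodnikova and Smith (2015):

$$Q(p)=\inf_{\lambda\ge0}\ \sup_{p',\,\lambda'\ge0}\ \frac{G(p',\lambda')-G(p,\lambda)}{2+\lambda+\lambda'}. \tag{3}$$

Finally, set

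$$\eta=\min\Big\{\frac{\delta^2}N,\frac{1-e^{-\epsilon}}2\Big\},\quad \tau=\sqrt{\frac{\log(3N/\eta)}{2n}},\quad M=\frac{1+e^\epsilon}2,\quad \kappa=\max\Big\{\sqrt M,\frac MN\Big\}.$$

**Definition 2.** *Let $J(p)=\lceil Q(p)/(20\tau)\rceil$, and draw $\tilde P$ with probabilities proportional to $\kappa^{-J(p)}$. The estimator returns $\tilde P$ with probability $1-\delta$, and a uniformly random policy otherwise. It is called* tuned *if it uses (2) and* adaptive *if it uses (3).*

**Theorem 1.** *Both estimators are $(\epsilon,\delta)$-private. Against either one, an agent who maximizes empirical utility satisfies the regret bound (1).*

The proof uses McDiarmid's (1989) inequality: if changing one observation changes $f(S)$ by at most $c/n$, then $\Pr[f-\mathrm Ef>cx]\le e^{-2nx^2}$ for $x\ge0$. It also uses two lemmas.

**Lemma 3.** *Both deficits satisfy $\min_pQ(p)=0$. Changing one observation changes each $Q(p)$ by at most $10/n$.*

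The second lemma controls three nonnegative sampling errors:

$$Z^A(p)=\sup_r(\hat a-a)(p,r)+\sup_r(a-\hat a)(p,r),\qquad Z^P=\sup_{p,r}(\hat v-v)+\sup_{p,r}(v-\hat v),$$

$$\xi=\max_p\max\Big\{|\hat\rho(p)-\rho_n(p)|,\ \frac{Z^A(p)-4\rho_n(p)}2\Big\}.$$

**Lemma 4.** *For all $p,r$, we have $|\widehat{\mathrm{reg}}(p,r)-\mathrm{reg}(p,r)|\le Z^A(p)$. Moreover, for $x\ge0$,*

$$\mathrm EZ^A(p)\le4\rho_n(p),\quad \mathrm EZ^P\le4\rho^P_n,\quad \Pr[\xi>x]\le3Ne^{-2nx^2},\quad \mathrm E\xi\le\nu:=\sqrt{\frac{1+\log 3N}{2n}}.$$

*Proof of Theorem 1.* Let $U$ be the event that $|Q(p)-\mathrm EQ(p)|\le10\tau$ for all $p$. By Lemma 3 and McDiarmid's inequality, $\Pr[U^c]\le2Ne^{-2n\tau^2}<\eta$.

Take $S,S'\in U$. Each level $J(p)$ differs by at most one between the two samples, so each weight differs by a factor of at most $\kappa$. The total weight also differs by a factor of at most $\kappa$. It lies in $[1,N]$, because some policy has level zero. The probability that $\tilde P=p$ therefore differs by a factor of at most $\kappa\min\{\kappa,N\}\le M$.

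Mixing with the uniform distribution preserves this bound, so $\varphi(p\mid S)\le M\varphi(p\mid S')$. Integrating over $S'\in U$ gives

$$\varphi(p\mid S)\Pr[U]\le M\Pr[P=p,\ U].$$

Privacy follows because $\Pr[U]\ge1-\eta\ge Me^{-\epsilon}$.

An empirical best response $\hat r$ to $p$ has true regret at most $\min\{Z^A(p),\Delta^A(p)\}$. Also, $\Pr[P=p]\ge\delta/N$. Splitting the expectation over $U$ and $U^c$, her conditional regret is

$$\frac{\mathrm E[\mathrm{reg}(p,\hat r)\,\varphi(p\mid S)]}{\Pr[P=p]}\le e^\epsilon\,\mathrm EZ^A(p)+\frac{\eta\,\Delta^A(p)}{\delta/N}\le B(p).\qquad\square$$

### 4.2 Convergence

The next result compares each estimator with a first-best policymaker whose agent has $m\approx t^{-2}$ observations. It holds for every distribution and does not use Assumption 3. Define

$$\psi=\min\Big\{\frac{4(1+\log N)}\epsilon,\ \frac{2N(N+1)}{e^\epsilon-1}\Big\},\qquad \Gamma=\min\Big\{e^\epsilon,\ 1+\frac{4e^\epsilon\max_p\rho_n(p)}t\Big\}.$$

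**Proposition 1.** *Let $m$ be an integer with $1\le m\le C^2/t^2$.*

*(a) If $t\ge\tau\psi+\nu+\delta$ and $\sqrt m\,\mathrm{Gap}_m\le C\ell$, the tuned estimator satisfies*

$$\mathrm{Loss}_n\le\Gamma\,\big[6\,\mathrm{Gap}_m+41(1+\ell)t+4\rho_n^P\big].$$

*(b) If $t\ge\tau\,(11+80\epsilon^{-1}\log(Nn))+\delta$, the adaptive estimator satisfies*

$$\mathrm{Loss}_n\le\Gamma\,\big[7\,\mathrm{Gap}_m+5t+4\rho_n^P\big].$$

Two lemmas carry the proof. The first shows that a high score certifies a small value of

$$X(p):=g_p(4\rho_n(p)+t).$$

**Lemma 5.** *Let $t\ge n^{-1/2}$ and $1\le m\le C^2/t^2$. There is a nonrandom pair $(p_m,\lambda_m)$ with $\lambda_m\le\sqrt m\,\mathrm{Gap}_m/C\le\mathrm{Gap}_m/t$ such that, for every sample and every $(p,\lambda)$,*

$$X(p)\le6\,\mathrm{Gap}_m+Z^P+\big[G(p_m,\lambda_m)-G(p,\lambda)\big]+10\xi(\lambda+\lambda_m)-\lambda t.$$

The second shows that the selected policy has a small deficit.

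**Lemma 6.** *For every sample and every real $j\ge0$, we have $\Pr[J(\tilde P)\ge j\mid S]\le Ne^{-\epsilon j/4}$ and $\mathrm E[J(\tilde P)\mid S]\le\psi$.*

*Proof of Proposition 1.* In both parts, $t\ge\max\{n^{-1/2},\delta\}$. Hence $B(p)\le\Gamma(4\rho_n(p)+t)$, and Lemma 2 gives

$$g_p(B(p))\le\Gamma X(p). \tag{4}$$

It follows that $\mathrm{Loss}_n\le\Gamma\,\mathrm EX(\tilde P)+\delta$.

(a) Apply Lemma 5 at the price that attains $F(p)$. Since $\lambda_m\le\ell$,

$$X(p)\le6\,\mathrm{Gap}_m+Z^P+(2+2\ell)Q(p)+20\ell\xi. \tag{5}$$

Lemma 6 gives $\mathrm EQ(\tilde P)\le20\tau\psi$. With Lemma 4, this yields $\mathrm EX(\tilde P)\le6\,\mathrm{Gap}_m+4\rho^P_n+40(1+\ell)t$. Adding $\delta\le t$ proves the claim.

(b) With probability at least $1-\eta-1/n$, both $\xi\le\tau$ and $J(\tilde P)\le4\epsilon^{-1}\log(Nn)$. On this event, $Q(\tilde P)<t-10\tau$. By (3), some price $\lambda$ satisfies

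$$G(p_m,\lambda_m)-G(\tilde P,\lambda)\le(2+\lambda+\lambda_m)(t-10\tau).$$

Substitute this and $\xi\le\tau$ into Lemma 5. The terms in $\lambda$ cancel, leaving

$$X(\tilde P)\le6\,\mathrm{Gap}_m+Z^P+2t+\lambda_mt\le7\,\mathrm{Gap}_m+Z^P+2t. \tag{6}$$

Off this event, $X\le1$. The claim follows because each of $\eta$, $1/n$ and $\delta$ is at most $t$. $\square$

When the optimal policy is unique, the adaptive estimator matches even the leading constant of the first-best loss.

**Proposition 2.** *Suppose that Assumption 3 holds, $\mathrm{Gap}_n\to0$, and $W(\cdot,0)$ has a unique maximizer. Take $\epsilon=1/\log n$, $\delta=1/n$ and the smallest $t$ allowed by Proposition 1(b). Then the adaptive estimator has $\mathrm{Loss}_n\le(1+o(1))\,\mathrm{Gap}_n+O(1/n)$.*

### 4.3 Rate of Convergence

It suffices to consider $\gamma\le1/2$. Indeed, Lemmas 1 and 2 give $\mathrm{Gap}_n\ge Cn^{-1/2}\min_pg_p(1)$. If $\gamma>1/2$, some policy must therefore earn at least CK against every response. A policy that maximizes $\inf_r\hat v(p,r)$ then loses at most $\mathrm EZ^P\le4\rho_n^P$, whatever the agent does.

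For $\gamma\in(0,1/2]$, define

$$R_n(\epsilon,\delta)=\min\Big\{1,\ \frac{e^\epsilon}{\sqrt n}+\delta\Big\}^{2\gamma}+\min\Big\{e^{-\epsilon},\ \Big(e^{-\epsilon}\sqrt{\frac{\log(1/\delta)}n}\Big)^{2\gamma}\Big\}, \tag{7}$$

with $\log(1/0)=\infty$. The first term is the cost of the agent's mistakes, and the second is the cost of privacy. The main theorem says that their sum is the minimax loss.

**Theorem 2.** *Fix $\gamma\in(0,1/2]$, $L>0$ and $\epsilon_0>0$.*

*(a) Consider any game that satisfies Assumption 3⁺. For all $n\ge1$, $\epsilon\ge\epsilon_0$ and $\delta\in[0,1]$, some $(\epsilon,\delta)$-private strategy satisfies*

$$\sup_{\pi\in\Pi(\gamma,L)}\mathrm{Loss}_n\le A\,R_n(\epsilon,\delta),$$

*where $A$ depends only on $N,C,K,L,\gamma$ and $\epsilon_0$.*

*(b) There is such a game, with two policies and two responses, in which the following holds. For all $n\ge1$, $\epsilon\ge0$ and $\delta\in[0,1]$, every $(\epsilon,\delta)$-private strategy satisfies*

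$$\sup_{\pi\in\Pi(\gamma,L)}\mathrm{Loss}_n\ge\frac{\min\{L,2\}}{48}\,R_n(\epsilon,\delta).$$

**Corollary 1.** *In the sense of Theorem 2, the optimal rate is*

1. *$n^{-\gamma}(\log n)^{\gamma/2}$ when both $\epsilon$ and $\delta$ are chosen freely;*
2. *$n^{-\gamma}(\log n)^\gamma$ when $\epsilon>0$ is fixed and $\delta$ is chosen freely;*
3. *$n^{-\gamma/(1+2\gamma)}$ when $\delta=0$ and $\epsilon$ is chosen freely.*

*Proof.* The first two rates are attained at $\delta=1/n$, with $e^\epsilon=(\log n)^{1/4}$ for the first. Any $\delta\ge n^{-1/4}$ gives $R_n\ge n^{-\gamma/2}$, which is worse than both. For smaller $\delta$, we have $\log(1/\delta)\ge\frac14\log n$, and this proves part 2. For part 1, the first term of (7) has at least the claimed order when $e^\epsilon\ge(\log n)^{1/4}$, and the second term does otherwise. For part 3, the two terms balance at $e^\epsilon=n^{\gamma/(1+2\gamma)}$. $\square$

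Part (b) of the theorem is proved in Section 5.1.

*Proof of Theorem 2(a).* Use the better of two strategies, one for each branch of the second minimum in (7).

The first strategy, for $\delta>0$, is the tuned estimator with

$$t=\tau\psi+\nu+\delta+e^\epsilon/\sqrt n,\qquad \ell=(L/C)\,t^{2\gamma-1}.$$

If $t\le C$, take $m=\lfloor C^2/t^2\rfloor\ge C^2/(2t^2)$. Then $\sqrt m\,\mathrm{Gap}_m\le Lm^{1/2-\gamma}\le C\ell$, and Proposition 1(a) gives

$$\mathrm{Loss}_n=O\big(\Gamma\,(t^{2\gamma}+\rho_n^P)\big). \tag{8}$$

If $t>C$, then (8) holds because the loss is at most one.

Assumption 3⁺ gives $\Gamma\le1+4K$ and $\rho_n^P\le Kn^{-1/2}\le Kt^{2\gamma}$. For $\epsilon\ge\epsilon_0$, we have $\psi=O(e^{-\epsilon})$ and $\tau=O\big(\sqrt{(1+\log(1/\delta))/n}\big)$. The loss is therefore $O(\min\{1,t^{2\gamma}\})$, where

$$t=O\Big(\frac{e^\epsilon}{\sqrt n}+\delta+e^{-\epsilon}\sqrt{\frac{\log(1/\delta)}n}\Big).$$

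The second strategy is randomized response. Take $t=\nu+\delta+e^\epsilon/\sqrt n$, with $\ell$ and $m$ defined from $t$ as above. Choose the first maximizer of $F$ with probability $e^\epsilon/(e^\epsilon+N-1)$, and each other policy with probability $1/(e^\epsilon+N-1)$. This satisfies Definition 1 with $U=\mathcal S^n$. The maximizer has $Q=0$, so (4), (5) and Lemma 4 bound the loss by $O(\min\{1,t^{2\gamma}\})+Ne^{-\epsilon}$. $\square$

The improvement persists at Camara's own privacy parameters. For $0<2\beta<\alpha<1$, he fixes $\epsilon$, takes $\log(1/\delta)\asymp n^{\alpha-2\beta}$, and obtains the exponent $\min\{\gamma(1-\alpha),\beta\}$. With the same $(\epsilon,\delta)$ and only Assumption 3, bound (8) and $\Gamma\le e^\epsilon$ give the strictly larger exponent $\gamma(1-\alpha+2\beta)$.

Like Camara's optimized estimator, the tuned estimator needs to know the first-best rate. The next theorem removes that requirement and determines the price of doing so. Let

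$$\zeta_n=\frac{(\log n)^{3/2}}{\sqrt n\,\log\log n}.$$

**Theorem 3.** *(a) Suppose that Assumption 3 holds. Take $\epsilon=\frac13\log\log n$, $\delta=1/n$ and the smallest $t$ allowed by Proposition 1(b). Then, for every $\gamma\in(0,1/2]$ and $L>0$, the adaptive estimator satisfies*

$$\sup_{\pi\in\Pi(\gamma,L)}\mathrm{Loss}_n=O(\zeta_n^{2\gamma}).$$

*(b) In the game of Theorem 2(b), let $0<\gamma<\gamma'\le1/2$ and $L>0$. Consider any sequence of $(\epsilon_n,\delta_n)$-private strategies whose worst-case loss on $\Pi(1/2,L)$ is $O(n^{-\gamma'})$. Its worst-case loss on $\Pi(\gamma,L)$ is $\Omega(\zeta_n^{2\gamma})$.*

*Proof of (a).* Here $\tau\asymp\sqrt{\log n/n}$, so $t\asymp\zeta_n$. By Assumption 3, both $e^\epsilon\rho_n(p)$ and $\rho^P_n$ are $O((\log n)^{4/3}/\sqrt n)=o(t)$. Thus $\Gamma\to1$ uniformly over distributions. Apply Proposition 1(b) with $m=\lfloor C^2/t^2\rfloor$. $\square$

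These lower bounds allow the hardest distribution to change with $n$. Camara states his theorem for a fixed distribution. The last result shows that the power of the logarithm is sharp in that sense too.

**Theorem 4.** *Fix $\gamma\in(0,1/2)$ and any positive sequence $z_n\to0$. There is a game satisfying Assumptions 1, 2 and 3⁺ with the following property. For every sequence of $(\epsilon_n,\delta_n)$-private strategies, some single $\pi\in\Pi(\gamma,16)$ has*

$$\mathrm{Loss}_n\ge z_n\,n^{-\gamma}(\log n)^{\gamma/2}\qquad\text{for infinitely many }n.$$

## 5 Illustrative Examples

Both examples use the fact that a private strategy must behave similarly under nearby distributions. For $\pi'\ll\pi$, let $\chi^2=\mathrm E_\pi[(d\pi'/d\pi)^2]-1$.

**Lemma 7.** *If a strategy is $(\epsilon,\delta)$-private and $\chi^2<\infty$, then for every $p$,*

$$\Pr\nolimits_{\pi'}[P=p]\le e^\epsilon\Pr\nolimits_\pi[P=p]+\sqrt{\delta\,(1+\chi^2)^n}.$$

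*Proof.* Let $U$ be the privacy event for $\pi$. On $U$, we have $\varphi(p\mid S)\le e^\epsilon\Pr_\pi[P=p]$. By Cauchy–Schwarz, $\Pr_{\pi'}[U^c]\le\sqrt{\Pr_\pi[U^c]\,(1+\chi^2)^n}$. $\square$

### 5.1 Vaccine Distribution

This example, a variant of one of Camara's, proves Theorems 2(b) and 3(b).

**Model.** The state is $(x,h,H)\in\{0,1\}\times[0,1/2]^2$, where $x$ indicates whether a vaccine works. Under either policy, the agent accepts the vaccine and receives $x$, or rejects it and receives $1-x$. The policymaker can wait and receive $1/2$. Alternatively, he can launch a campaign, which pays $1/2+h$ if she accepts and $1/2-H$ if she rejects.

Assumptions 1, 2 and 3⁺ hold, with $C=\Delta^A=1$. Since $\rho_m=\mathrm E|\sum_i\sigma_i|/(2m)$,

$$m^{-1/2}\le4\rho_m\le2m^{-1/2}.$$

Let $\pi_\theta$ hold $(h,H)$ fixed and set $\Pr[x=1]=(1+\theta)/2$, where $0\le\theta\le1/2$. Let $q(\theta)$ be the probability of a launch under $\pi_\theta$.

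**Benchmarks.** At $\theta=0$ the agent is indifferent, so waiting is optimal and $\mathrm{Gap}_m=0$ for all $m$. At $\theta>0$, rejection has regret $\theta$ and $\mathrm{CK}=1/2+h$. The shortfall is then $h$ from waiting and $(h+H)\min\{1,b/\theta\}$ from launching. Hence

$$\mathrm{Loss}_n(\pi_0)=Hq(0),\qquad \mathrm{Loss}_n(\pi_\theta)\ge h\,(1-q(\theta))\quad\text{for }\theta>0. \tag{9}$$

Put $c=\min\{L/4,1/2\}$. The distribution $\pi_\theta$ belongs to $\Pi(\gamma,L)$ whenever, for some $b\in(0,\theta]$,

$$h\le cb^{2\gamma}\qquad\text{and}\qquad H=h\theta/b\le1/2. \tag{10}$$

To see this, note that $h\le H$, so

$$\mathrm{Gap}_m\le h\min\Big\{1,\frac4{b\sqrt m}\Big\}\le h\Big(\frac4{b\sqrt m}\Big)^{2\gamma}\le4cm^{-\gamma}.$$

**Privacy.** Let $d=\frac12\min\{1,\sqrt{\log(1/\delta)/n}\}$. Between $\pi_\theta$ and $\pi_{\theta+d}$, we have $\chi^2=d^2/(1-\theta^2)\le4d^2/3$. Lemma 7 gives

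$$q(\theta+d)\le e^\epsilon q(\theta)+\delta^{1/3}. \tag{11}$$

*Proof of Theorem 2(b).* Call the two terms of (7) $R'$ and $R''$.

First take $b=\theta=\min\{1/2,\ e^\epsilon/\sqrt n+\delta\}$ and $h=H=c\theta^{2\gamma}$. Condition (10) holds. The regret bound (1) is at least $\theta$, so the agent may reject with certainty. Both policies then lose at least $h$, and

$$\sup_{\Pi(\gamma,L)}\mathrm{Loss}_n\ge c\theta^{2\gamma}\ge cR'/2. \tag{12}$$

Next suppose that $\delta\le1/64$. Take

$$\theta=d,\qquad b=e^{-\epsilon}d,\qquad h=c\min\{e^{-\epsilon},b^{2\gamma}\},\qquad H=e^\epsilon h.$$

Condition (10) holds, and $h\ge cR''/2$. By (9) and (11),

$$\mathrm{Loss}_n(\pi_0)+\mathrm{Loss}_n(\pi_d)\ge h\,\big(e^\epsilon q(0)+1-q(d)\big)\ge3h/4.$$

One of these losses is therefore at least $3cR''/16$.

If instead $\delta>1/64$, then $R''\le3n^{-\gamma}\le3R'$, and (12) gives a loss of at least $cR''/6$. In all cases the worst-case loss is at least $\frac c6\max\{R',R''\}\ge cR_n/12$. $\square$

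*Proof of Theorem 3(b).* Let $n$ be large. If $e^{\epsilon_n}\ge(\log n)^2$ or $\delta_n\ge n^{-1/4}$, the claim follows from (12). Otherwise the strategy is $(2\log\log n,\ n^{-1/4})$-private, and (11) holds with these parameters and $d=\frac14\sqrt{\log n/n}$. Set

$$\beta_0=\min\{\gamma'-\gamma,\ 1/12\},\qquad k=\Big\lfloor\frac{\beta_0\log n}{4\log\log n}\Big\rfloor,\qquad h=H=c\,(kd)^{2\gamma}\asymp\zeta_n^{2\gamma}.$$

Since $\pi_0\in\Pi(1/2,L)$, the hypothesis and (9) give $q(0)=O(n^{-\gamma'}/H)=O(n^{-\beta_0})$. We also have $(\log n)^{2k}\le n^{\beta_0/2}$. Applying (11) $k$ times yields

$$q(kd)\le(\log n)^{2k}\big(q(0)+kn^{-1/12}\big)=o(1).$$

By (10) with $b=\theta=kd$, the distribution $\pi_{kd}$ lies in $\Pi(\gamma,L)$. By (9), its loss is at least $(1-o(1))h$. $\square$

### 5.2 Tied Policies

Proposition 2 shows that a fixed distribution can only be hard if several policies are optimal under common knowledge. The game for Theorem 4 has two such policies. Which of them is more robust depends on the size of the agent's mistakes.

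**Model.** Appendix A.8 chooses a rapidly increasing sequence $n_1,n_2,\dots$. Given that sequence, let

$$w_k=(\log n_k)^{1/4},\quad d_k=\tfrac14\sqrt{\frac{\log n_k}{n_k}},\quad \theta_k=2^{-k}d_k,\quad b_k=\frac{\theta_k}{w_k},\quad h_k=b_k^{2\gamma},\quad H_k=w_kh_k.$$

The state is $(j,x)\in\{1,2,\dots\}\times\{-1,1\}$. The policies are $0$ and $1$, and the payoffs are as follows.

| Response | $u^A$, policy 1 | $u^A$, policy 0 | $u^P$, policy 1 | $u^P$, policy 0 |
|---|---|---|---|---|
| $0$ | $0$ | $0$ | $1$ | $1$ |
| $\bot$ | $-1$ | $-1$ | $1$ | $1$ |
| $k\ge1$ | $-x\mathbf 1\{j=k\}-1/n_k$ | $x\mathbf 1\{j=k\}-\theta_k-1/n_k$ | $1-H_k$ | $1-h_k$ |

Rescaling $u^A$ to $[0,1]$ changes neither Loss nor Gap, so I work in these units.

For $\omega\in\{0,1\}^{\mathbb N}$, let $\pi_\omega$ satisfy $\Pr[j=k]=2^{-k}$ and $\mathrm E[x\mid j=k]=\omega_kd_k$. At sample size $n_k$, the policymaker needs to know the bit $\omega_k$, and he faces the same dilemma as in Section 5.1. Appendix A.8 shows that some $\omega$ defeats him infinitely often.

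## 6 Related Literature

**Data-driven Mechanism Design.** The closest work is Camara (2021), a later version of which appeared as Camara (2022). My comparisons and numbered references are to the 2021 manuscript, and I know of no subsequent improvement of its rate. The model is his, as is the plan of combining a buffer, concentration and private selection. The price cap, the sharp rates and the lower bounds are the contributions of this paper.

**Learning in Games.** The robustness lemma of Camara, Hartline and Johnsen (2020) says that $W(p,b)-W(p,b')\le(b'-b)/b$ for $b'>b$. Part 1 of Lemma 2 is the same convexity argument with the factor $g_p(b)$ retained. Lin and Chen (2024) also bound the principal's payoff against randomized approximate best responses. Bai et al. (2021) and Gan et al. (2023) learn robust Stackelberg policies from noisy payoffs. In those papers, the follower's tolerance does not depend on how the leader uses the data, so the tradeoff in (7) does not arise.

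**Privacy and Adaptation.** Sample privacy is closely related to perfect generalization (Cummings et al. 2016; Bun et al. 2023) and to typical stability (Bassily and Freund 2016), where noise is likewise calibrated to concentration. The weights in Definition 2 follow the staircase variant, due to Geng and Viswanath (2012), of the exponential mechanism (McSherry and Talwar 2007). Formula (3) adapts the generalized exponential mechanism of Raskhodnikova and Smith (2015). Randomized response is due to Warner (1965).

Logarithmic costs of adaptation go back to Lepski (1990) and Brown and Low (1996). Cai, Chakraborty and Vuursteen (2025) establish further such costs under differential privacy. The strategy of embedding a sequence of hard problems in one distribution follows Antos and Lugosi (1998).

## 7 Conclusion

A policymaker who must learn from the agent's dataset can converge with the same exponent as one who knows the distribution. The remaining cost is a factor $(\log n)^{\gamma/2}$, or a larger logarithm when $\gamma$ is unknown. At a fixed distribution with a unique optimal policy, the extra factor disappears.

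Two questions remain. I have not determined the optimal dependence on the number of policies, although Proposition 1 is polylogarithmic in $N$ for fixed $\epsilon$. And the upper bound in Theorem 2 uses Assumption 3⁺. Under Assumption 3 alone, my results determine the rate for known $\gamma$ only up to logarithms.

## A Omitted Proofs

### A.1 Proof of Lemma 1

Condition on $S_1,\dots,S_m$, and let $Y_r=\frac1m\sum_i\sigma_iu^A(p,r,S_i)$. Choose $r,r'$ by applying Assumption 2 to the empirical distribution. Khintchine's inequality states that $\mathrm E|\sum_i\sigma_ic_i|\ge(\sum_ic_i^2/2)^{1/2}$ (Haagerup 1981). Since $Y_r$ and $Y_{r'}$ have mean zero,

$$\mathrm E_\sigma\max\{Y_r,Y_{r'}\}=\tfrac12\mathrm E_\sigma|Y_r-Y_{r'}|\ge\frac C{2\sqrt{2m}}.$$

This proves the first claim.

For the second, write an average of $n$ terms as the mean of its averages over all subsets of size $m$. The supremum of that mean is at most the mean of the suprema, and each of those has expectation $\rho_m(p)$. $\square$

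### A.2 Proof of Lemma 2

The function $g_p$ is nondecreasing, which proves part 1 for $b'\le b$. For $b'>b$, take a mixed response feasible at $b'$ and one feasible at $0$, and combine them with weights $b/b'$ and $1-b/b'$. The result is feasible at $b$. Taking infima and using $W(p,0)\le\mathrm{CK}$,

$$W(p,b)\le\frac b{b'}W(p,b')+\Big(1-\frac b{b'}\Big)\mathrm{CK}.$$

This rearranges to part 1.

For part 2, integrate $v(p,r)\ge\Phi(p,\lambda)-\lambda\,\mathrm{reg}(p,r)$ against any feasible $\mu$.

For part 3, each pure response is feasible at its own regret level. By part 1,

$$\mathrm{CK}-v(p,r)\le g_p(\mathrm{reg}(p,r))\le g_p(b)+\frac{g_p(b)}b\,\mathrm{reg}(p,r).$$

Rearrange and take the infimum over $r$. $\square$

### A.3 Proof of Lemma 3

Changing one observation changes $\hat v$ and $\hat\rho$ by at most $1/n$, and $\widehat{\mathrm{reg}}$ by at most $2/n$. It therefore changes $G(p,\lambda)$ by at most $10(1+\lambda)/n$. Each ratio in (2) and (3) changes by at most $10/n$, and taking suprema and infima preserves this bound.

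The tuned deficit has minimum zero by definition. The adaptive deficit is nonnegative, as one sees by taking $(p',\lambda')=(p,\lambda)$. Evaluating the infimum in $G$ at an empirical best response shows that $G^*:=\sup G\le1$. Hence

$$Q(p)\le\inf_\lambda\ \frac{G^*-G(p,\lambda)}2<\infty.$$

Since $\mathcal P$ is finite, the middle expression is zero for some $p$. $\square$

### A.4 Proof of Lemma 4

Suppressing $p$, write

$$\widehat{\mathrm{reg}}(r)-\mathrm{reg}(r)=(\max\hat a-\max a)+(a(r)-\hat a(r)).$$

This is at most $Z^A(p)$. Exchanging $a$ and $\hat a$ gives the other direction.

The symmetrization inequality says that the expected one-sided supremum of the difference between empirical and true means is at most twice the Rademacher complexity. It gives the bounds on $\mathrm EZ^A(p)$ and $\mathrm EZ^P$.

Each of $\hat\rho(p)$, $-\hat\rho(p)$ and $Z^A(p)/2$ changes by at most $1/n$ with one observation, and $\mathrm E\hat\rho(p)=\rho_n(p)$. McDiarmid's inequality and a union bound give the tail bound for $\xi$. Finally,

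$$\mathrm E\xi^2\le\int_0^\infty\min\{1,3Ne^{-2ny}\}\,dy=\nu^2.\qquad\square$$

### A.5 Proof of Lemma 5

Let $Z_+=\sup(\hat v-v)$ and $Z_-=\sup(v-\hat v)$, so that $Z^P=Z_++Z_-$. By definition, $Z^A(p)\le4\rho_n(p)+2\xi$ and $|\hat\rho(p)-\rho_n(p)|\le\xi$. Lemma 4 then gives

$$G(p,\lambda)\le\Phi(p,\lambda)+Z_+-\lambda\,(4\rho_n(p)+2t-10\xi), \tag{13}$$

$$G(p,\lambda)\ge\Phi(p,\lambda)-Z_--\lambda\,(12\rho_n(p)+2t+10\xi). \tag{14}$$

Combining (13) with part 2 of Lemma 2, at $b=4\rho_n(p)+t$,

$$G(p,\lambda)\le\mathrm{CK}-X(p)+Z_++\lambda(10\xi-t). \tag{15}$$

Let $p_m$ attain $\mathrm{Gap}_m$, and put $\lambda_m=\mathrm{Gap}_m/(4\rho_m(p_m))$. The hypotheses imply $m\le n$. By Lemma 1,

$$\lambda_m\le\sqrt m\,\mathrm{Gap}_m/C\le\mathrm{Gap}_m/t\qquad\text{and}\qquad12\lambda_m\rho_n(p_m)\le3\,\mathrm{Gap}_m.$$

Part 3 of Lemma 2 gives $\Phi(p_m,\lambda_m)\ge\mathrm{CK}-\mathrm{Gap}_m$. Substituting these bounds into (14),

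$$G(p_m,\lambda_m)\ge\mathrm{CK}-6\,\mathrm{Gap}_m-Z_--10\lambda_m\xi.$$

Subtracting (15) completes the proof. $\square$

### A.6 Proof of Lemma 6

The total weight is at least one, so $\Pr[J(\tilde P)\ge j\mid S]\le N\kappa^{-j}$. Since $M\ge e^{\epsilon/2}$, we have $\kappa\ge e^{\epsilon/4}$. This gives the tail bound, and integrating it gives $\mathrm E[J(\tilde P)\mid S]\le4(1+\log N)/\epsilon$.

Summing over integers $j\ge1$ also gives $\mathrm E[J(\tilde P)\mid S]\le N/(\kappa-1)$. Since $M-1=(e^\epsilon-1)/2$, it remains to show that

$$\kappa-1\ge\frac{M-1}{N+1}.$$

If $M\le N^2$, this follows from $\sqrt M-1=(M-1)/(\sqrt M+1)$. If $M\ge N^2$, it follows from $(M-N)(N+1)-N(M-1)=M-N^2\ge0$. $\square$

### A.7 Proof of Proposition 2

Let $p^*$ be the unique maximizer, and choose $D>0$ with $g_p(0)\ge D$ for all $p\ne p^*$. Here $t=O((\log n)^{5/2}/\sqrt n)$, so $m=\lfloor C^2/t^2\rfloor\to\infty$ and $\mathrm{Gap}_m\to0$.

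Since $\mathrm EZ^P\to0$, McDiarmid's inequality gives $\Pr[Z^P>D/2]=e^{-\Omega(n)}$. By (6), $X(\tilde P)<D$ with probability $1-O(1/n)$. The estimator therefore returns $p^*$ with probability $1-O(1/n)$.

For large $n$ we have $\mathrm{Gap}_n<D$, so $p^*$ attains $\mathrm{Gap}_n$. By Lemmas 1 and 2,

$$g_{p^*}(B(p^*))\le\big(e^\epsilon+\delta\sqrt n/C\big)\,\mathrm{Gap}_n=(1+o(1))\,\mathrm{Gap}_n.\qquad\square$$

### A.8 Proof of Theorem 4

*Choice of scales.* Define

$$I_k=\{b>0:\ H_k\min\{1,n_kb\}>2^{-k}b^{2\gamma}\}.$$

Every $b\in I_k$ satisfies $b^{2\gamma}<2^kH_k$ and $b^{1-2\gamma}>2^{-k}/(n_kH_k)$. Since $\gamma<1/2$, each $I_k$ is bounded away from zero. Its upper bound tends to zero as $n_k\to\infty$. We can therefore choose increasing $n_k$ inductively so that the sets $I_k$ are disjoint and

$$n_k\ge2^{11},\qquad 1/n_k\le\theta_k\le1/2,\qquad H_k\le1,\qquad z_{n_k}\le2^{-k-4}.$$

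*Regularity.* Under any distribution, the agent's expected payoff from response $k$ tends to zero as $k\to\infty$. Response $0$ pays zero, so a best response exists. The responses $0$ and $\bot$ verify Assumption 2. In the present units they give $4\rho_m(p)\ge m^{-1/2}$ and $\Delta^A(p)\ge1$. Next,

$$\mathrm E\sup_k\Big|\frac1m\sum_i\sigma_ix_i\mathbf 1\{j_i=k\}\Big|\le\Big(\sum_k\frac{\Pr[j=k]}m\Big)^{1/2}=m^{-1/2}.$$

The state-independent terms in the payoffs contribute at most $m^{-1/2}$ more. Hence $\rho_m(p)\le2m^{-1/2}$ and $\rho^P_m\le m^{-1/2}$, which is Assumption 3⁺.

*First-best rate.* Under $\pi_\omega$, response $0$ is the unique best response to either policy, and $\mathrm{CK}=1$. With a regret allowance $b$, the largest harm that response $k$ can do under policies 1 and 0 is

$$T^1_k(b)=H_k\min\Big\{1,\frac b{\omega_k\theta_k+1/n_k}\Big\},\qquad T^0_k(b)=h_k\min\Big\{1,\frac b{(1-\omega_k)\theta_k+1/n_k}\Big\}.$$

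Thus $\sup_kT^p_k(b)\le g_p(b)\le\sum_kT_k^p(b)$. For either value of $\omega_k$,

$$\min\{T_k^0(b),T_k^1(b)\}\le h_k\min\{1,b/b_k\}\le b^{2\gamma}.$$

If $b\notin I_k$, both $T_k^0(b)$ and $T_k^1(b)$ are at most $2^{-k}b^{2\gamma}$. Each $b$ belongs to at most one $I_k$, so $\min_pg_p(b)\le2b^{2\gamma}$. Taking $b=8/\sqrt m$ shows that $\pi_\omega\in\Pi(\gamma,16)$.

*Loss at one scale.* Give $\omega$ the fair-coin product measure. Fix $k$, and write $n=n_k$. I claim that $\mathrm{Loss}_n(\pi_\omega)\ge h_k/4$ on a set $\mathcal A_k$ of measure at least $1/2$.

The regret bound satisfies $B(p)\ge e^{\epsilon_n}/\sqrt n+\delta_n\ge1/n$. So policy 1 loses at least $H_k$ when $\omega_k=0$, and policy 0 loses at least $h_k$ when $\omega_k=1$.

Suppose first that $e^{\epsilon_n}\ge w_k$ or $\delta_n\ge n^{-1/4}$. Then $B(p)\ge w_k/\sqrt n\ge2b_k$. When $\omega_k=1$, policy 1 also loses at least $H_kb_k/\theta_k=h_k$. Take $\mathcal A_k=\{\omega_k=1\}$.

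Otherwise the strategy is $(\log w_k,\ n^{-1/4})$-private. Let $q(\omega)$ be the probability that it chooses policy 1 under $\pi_\omega$. This is continuous in $\omega$, because $\pi_\omega$ is continuous in total variation. The loss is at least

$$f(\omega)=\begin{cases}H_k\,q(\omega)&\text{if }\omega_k=0,\\ h_k\,(1-q(\omega))&\text{if }\omega_k=1.\end{cases}$$

Let $\omega$ and $\omega'$ differ only in that $\omega_k=0$ and $\omega'_k=1$. Then $\chi^2=2^{-k}d_k^2$, so $(1+\chi^2)^n\le n^{1/16}$. Lemma 7 gives

$$q(\omega')\le w_kq(\omega)+n^{-3/32}\le w_kq(\omega)+1/2.$$

Therefore $f(\omega)+f(\omega')\ge h_k/2$. The set $\mathcal A_k=\{f\ge h_k/4\}$ contains a member of each such pair, which proves the claim.

*Conclusion.* By the reverse Fatou lemma, the set of $\omega$ that lie in infinitely many $\mathcal A_k$ has measure at least $1/2$. Choose one. For infinitely many $k$,

$$\mathrm{Loss}_{n_k}(\pi_\omega)\ge\frac{h_k}4\ge2^{-k-4}\,n_k^{-\gamma}(\log n_k)^{\gamma/2}\ge z_{n_k}\,n_k^{-\gamma}(\log n_k)^{\gamma/2}.\qquad\square$$
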